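\documentclass[final,5p,twocolumn]{elsarticle}

\usepackage{amsmath,amssymb,amsthm,booktabs}

\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{problem}{Problem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}

\newcommand{\qedblck}{\hfill$\blacksquare$}
\newcommand{\R}{\mathbb{R}}
\newcommand{\rk}{\operatorname{rk}}

\begin{document}

\begin{frontmatter}

\title{Worst-case number of experiments for data-driven stabilization via Taylor's expansion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Data-driven stabilizers based on Taylor's expansion are computed from samples that may come from one experiment or from many. This paper determines how many experiments are needed in the worst case, when the number of samples is unrestricted, the experiments may be tailored to the system, and a bound is known for the remainder but not for the Taylor coefficients. We consider analytic input-affine systems of any dimension such that the uncontrollable modes of the linearization have geometric multiplicity at most $\mu$ and decay rates in an interval $[a,2^La)$, $a>0$. The first-order approximation needs $\mu$ experiments, as in the linear theory. For every order $r\ge2$, the number is shown to be exactly $\mu L$. The lower bound comes from a quadratic system, any $\mu L-1$ trajectories of which are also generated by a quadratic system that no controller can stabilize. A variant of this system, with $n$ states and distinct real eigenvalues, needs at least $(n/2)^{1/4}$ experiments. If the unknown system happens to be linear and the input matrix is expanded to an order below $r$, the worst case is of order $\mu\min\{r,L\}$.
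\end{abstract}

\end{frontmatter}

\section{Introduction}

When no basis functions are known for a nonlinear system, Taylor polynomials can serve in their place. Guo, De Persis and Tesi \cite{Guo} built a data-driven design on this idea. They bound the remainder on the samples, enclose the Taylor coefficients that fit the data in an ellipsoid, and stabilize every model in the ellipsoid. Their $T$ samples come from $E$ experiments, where $E$ is any number between $1$ and $T$, and they ask for a full row rank data matrix to ensure that the ellipsoid exists. The number $E$ is left to the designer. Restarting a plant often costs more than recording another sample, so it is natural to ask how small $E$ can be, for this design and for any improvement of it.

\emph{Related works.} For controllable linear systems, one experiment is enough by the fundamental lemma \cite{Willems}. Several trajectories were treated in \cite{WaardeMulti}. Without controllability, the initial states have to supply the directions that the input does not reach \cite{Yu,Ulusarslan}, so the number of experiments is governed by the geometric multiplicities of the uncontrollable modes. The informativity framework \cite{WaardeInfo} separates stabilization from identification, and \cite{Peregudin} studies the shortest experiments for robust stabilization of linear systems.

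For nonlinear systems, \cite{DePersis} proved in discrete time that one suitably scaled experiment suffices for the first-order design if the linearization is controllable. The work \cite{Xin} learns linearizations from many short noisy experiments, and \cite{Martin} surveys designs based on polynomial approximation. The closest counts of experiments come from parameter identification. The work \cite{Sontag} bounds their number by twice the number of parameters plus one, and \cite{Ovchinnikov} computes the number of generic experiments needed for local identifiability of a given model. A trajectory on which the basis functions are linearly dependent does not identify their coefficients \cite{Stanhope}; see \cite{Boulle} for a recent zero-one law. These results do not say how many well-chosen experiments are needed to certify a stabilizer with a high-order model. To our knowledge, no lower bound beyond the linear one was available.

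\emph{Contributions.} We solve this problem in the worst case over the analytic input-affine systems whose uncontrollable modes are stable, have geometric multiplicity at most $\mu$, and have decay rates within $L$ consecutive octaves. As in \cite{Guo}, the Taylor coefficients are not bounded a priori.

First, $\mu L$ experiments are always enough. This number depends neither on the dimension nor on the Taylor order, and the data matrix need not have full row rank. The experiments are tailored to the system, so this is a statement on the existence of informative data.

Second, $\mu L$ experiments can be necessary for every Taylor order $r\ge2$, whereas $\mu$ suffice for the first-order approximation. The lower bound holds for exact data, for experiments of any length and amplitude, and for every kind of controller. Hence no refinement of the ellipsoid, the Lyapunov function or the sum of squares relaxation in \cite{Guo} can avoid it. Its source is the resonances of normal form theory \cite{Arnold}. They produce polynomial relations of degree up to $2^{L-1}$ among the states, and the main step is to build a system in which these relations are expressed in degree two.

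Third, we show that the number can grow as a power of the dimension even for simple spectra, and we determine it for linear systems up to a factor of $8$.

Section \ref{sec:prelim} states the problem and collects four lemmas. Sections \ref{sec:upper} and \ref{sec:lower} prove the upper and the lower bounds. Section \ref{sec:example} works out two examples, and Section \ref{sec:conclusion} closes the paper.

\emph{Notation.} We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm. The rate of an eigenvalue $\lambda$ is $-\operatorname{Re}\lambda$. The main symbols are the following.
\medskip

\begin{tabular}{l l}
\hline
$\mathcal P_d$ & Real polynomials of degree at most $d$\\
 & without constant term\\
$\mathcal I$ & Taylor coefficients that fit the data\\
$E^*$ & Least number of experiments in an\\
 & informative dataset\\
$\Sigma(\mu,L)$ & Class of systems in Definition \ref{def:class}\\
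\hline
\end{tabular}

\section{Problem Formulation and Preliminaries}\label{sec:prelim}

The unknown system is
\begin{align}\label{sys}
\dot x=f(x)+g(x)u,\qquad f(0)=0,
\end{align}
with $x\in\R^n$, $u\in\R^m$ and smooth $f,g$. We allow $m=0$, which covers the analysis of a loop that is already closed. Expanding $f$ to order $r\ge1$ and $g$ to order $r_g\ge0$ gives
\[
\dot x=S\ell(x,u)+R(x,u),\qquad \ell(x,u)=\begin{bmatrix}W(x)u\\ Z(x)\end{bmatrix}.
\]
Here $Z(x)$ lists the monomials of degree $1$ to $r$, the vector $W(x)u$ lists the products of the inputs with the monomials of degree $0$ to $r_g$, and $S$ is unknown. The case $r=1$, $r_g=0$ is the first-order approximation.

An experiment is a solution of \eqref{sys} with any initial state, input and duration. A dataset consists of finitely many samples $(x_k,u_k,\dot x_k)$, $k=1,\dots,T$, taken from $E$ experiments. The prior knowledge is that of \cite[Assumption 1]{Guo}.

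\begin{assumption}\label{ass}
A number $\gamma>0$ is known such that $\|R(x_k,u_k)\|\le\gamma$ for all $k$.
\end{assumption}

A system of the form \eqref{sys} is called consistent if its matrix of Taylor coefficients belongs to
\[
\mathcal I=\{\widehat S:\ \|\dot x_k-\widehat S\ell(x_k,u_k)\|\le\gamma,\ k=1,\dots,T\}.
\]
In the terminology of \cite{WaardeInfo}, the dataset is informative if one state feedback makes the origin locally asymptotically stable for all consistent systems. For a given system and given $r,r_g$, let $E^*$ be the least $E$ for which some dataset is informative with some $\gamma$ satisfying Assumption \ref{ass}.

\begin{definition}[\emph{System class}]\label{def:class}
Let $\mu,L\ge1$ be integers. System \eqref{sys} belongs to $\Sigma(\mu,L)$ if $f,g$ are analytic near the origin and there is $a>0$ such that every eigenvalue of the uncontrollable part of $(Df(0),g(0))$ has geometric multiplicity at most $\mu$ and rate in $[a,2^La)$.
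\end{definition}

Every analytic system with a stabilizable linearization lies in one of these classes, and those with a controllable linearization lie in $\Sigma(1,1)$.

\begin{problem}[\emph{Worst-case number of experiments}]\label{prob}
Given $r$ and $r_g$, find the maximum of $E^*$ over $\Sigma(\mu,L)$.
\end{problem}

\subsection{Two tests for informativity}

Write $A_K=Df(0)+g(0)K$ and $d=\max\{r,r_g+1\}$. All upper bounds use the following test.

\begin{lemma}\label{lem:suff}
Let $A_K$ be Hurwitz. There is $c_0>0$, depending only on $A_K$, with the following property. Suppose that $u_k=Kx_k$ for all $k$ and
\begin{align}\label{markov}
\|\nabla p(0)\|\le\Gamma\max_k|p(x_k)|\qquad\forall p\in\mathcal P_d .
\end{align}
If Assumption \ref{ass} holds with $\gamma\le c_0/\Gamma$, then $u=Kx$ makes the origin locally exponentially stable for every consistent system.
\end{lemma}

All lower bounds use systems with state $x=(\xi,\zeta)$ of the form
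\begin{align}\label{split}
\dot\xi=F(\xi),\qquad \dot\zeta=\zeta+u,\qquad\zeta\in\R^m ,
\end{align}
whose uncontrollable part is $DF(0)$. A polynomial $p(\xi)$ is called \emph{hidden} from a set of solutions if $p(0)=0$, $\nabla p(0)\ne0$, and $p$ vanishes along each of these solutions.

\begin{lemma}\label{lem:hidden}
Suppose that some $p\in\mathcal P_r$ is hidden from $E$ experiments on \eqref{split}. Then there is a vector $c$ such that replacing $F$ by $F+cp$ gives a system that generates the same $E$ trajectories, has the same remainder $R$, and cannot be stabilized by any controller. In particular, no dataset from these experiments is informative.
\end{lemma}

Both lemmas are proved in \ref{app:tests}.

\subsection{Analytic families of functions}

The data matrices used below may become singular as the amplitude of the experiments tends to zero, even after rescaling. The next lemma, proved in \ref{app:analytic}, gives uniform estimates in spite of this. It is a form of the familiar fact that an analytic curve of subspaces has a limit.

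\begin{lemma}\label{lem:analytic}
Let $\mathcal B$ be a Banach space of real functions on $[0,\infty)$ with continuous point evaluations. Let $\psi_1,\dots,\psi_J$ be analytic maps from a neighborhood of $0\in\R$ to $\mathcal B$. There are finitely many times $t_j$ and constants $C,\varepsilon_0>0$ such that
\[
\|\psi\|_{\mathcal B}\le C\max_j|\psi(t_j)|
\]
whenever $0<\varepsilon<\varepsilon_0$ and $\psi\in\operatorname{span}\{\psi_1(\varepsilon),\dots,\psi_J(\varepsilon)\}$.
\end{lemma}

\subsection{Resonant polynomials}

Let $y=(y_0,\dots,y_{L-1})$ with $y_l\in\R^\mu$, and give each entry of $y_l$ the weight $2^l$. The weight of a monomial is the sum of the weights of its factors. Starting from $s_0=0$ and $\mathcal N_0=\{0\}$, define polynomials $s_l$ and spaces of polynomials $\mathcal N_l,\mathcal R_l$ by
\begin{align}
\mathcal R_l&=\mathcal N_l+\{\text{linear forms in }y_l\},\notag\\
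\mathcal N_{l+1}&=s_l\mathcal R_l+\{\text{quadratic forms in }y_l\},\label{spaces}\\
s_{l+1}&=s_l^2+\|y_l\|^2.\notag
\end{align}
By induction, all monomials occurring in $s_l$ or in $\mathcal R_l$ have weight $2^l$. Those occurring in $\mathcal N_l$ have degree at least two and involve only $y_0,\dots,y_{l-1}$.

\begin{lemma}\label{lem:core}
For any set of fewer than $\mu L$ points in $\R^{\mu L}$, there are $l<L$ and a polynomial in $\mathcal R_l$ that has a nonzero linear part and vanishes on the set.
\end{lemma}

The proof is given in \ref{app:core}.

\section{Sufficient numbers of experiments}\label{sec:upper}

Consider a system in $\Sigma(\mu,L)$. Choose $K$ so that the controllable eigenvalues are real and distinct, have rates in $[a,2a)$, and differ from the uncontrollable ones. Then all eigenvalues of $A:=A_K$ have geometric multiplicity at most $\mu$ and rate in $[a,2^La)$. By the rational canonical form, each $A$-invariant subspace $X$ has at most $\min\{\mu,\dim X\}$ \emph{generators}, that is, vectors $v$ whose orbits $\{e^{At}v:t\ge0\}$ together span $X$. The experiments in this section are solutions with $u=Kx$. The same inputs can be applied in open loop.

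\subsection{First-order approximation}

The following baseline combines the linear theory with the scaling argument of \cite{DePersis}.

\begin{proposition}\label{prop:first}
For $r=1$ and $r_g=0$, the maximum of $E^*$ over $\Sigma(\mu,L)$ is $\mu$.
\end{proposition}

\begin{proof}
Start one experiment at $\varepsilon v$ for each generator $v$ of $\R^n$. Choose $n$ samples for which the corresponding vectors $e^{At}v$ form a basis. Since $x_k/\varepsilon$ converges to these vectors as $\varepsilon\to0$, inequality \eqref{markov} holds for $d=1$ with $\Gamma=O(1/\varepsilon)$. The remainder is $O(\varepsilon^2)$ on the samples, so Lemma \ref{lem:suff} applies for small $\varepsilon$.

Conversely, take \eqref{split} with $F(\xi)=-\xi$, $\xi\in\R^\mu$. Fewer than $\mu$ solutions of $\dot\xi=-\xi$ lie in a common hyperplane through the origin, and Lemma \ref{lem:hidden} applies.
\end{proof}

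\subsection{High-order approximation}

Along a solution that decays at rate $b$, every nonlinear monomial decays at rate $2b$ or faster. Such monomials cannot imitate a mode with rate in $[b,2b)$, however large their coefficients are. We therefore treat each octave of rates separately.

\begin{theorem}\label{thm:upper}
Let \eqref{sys} belong to $\Sigma(\mu,L)$ and let $r,r_g$ be arbitrary. There are $c,C>0$ such that, for every sufficiently small $\varepsilon>0$, some dataset from at most $\min\{\mu L,n\}$ experiments has these properties:
\begin{enumerate}
\item[(i)] $\|x(t)\|\le C\varepsilon$ during the experiments, and $\|R(x_k,u_k)\|\le C\varepsilon^2$ for all $k$;
\item[(ii)] if Assumption \ref{ass} holds with $\gamma\le c\varepsilon$, then $u=Kx$ locally stabilizes every consistent system.
\end{enumerate}
In particular, $E^*\le\min\{\mu L,n\}$.
\end{theorem}

\begin{proof}
Write the closed loop as $\dot x=Ax+H(x)$, where $H$ is analytic and $H(x)=O(\|x\|^2)$. Let $X_l$ be the real spectral subspace of $A$ for the rates in $[2^la,2^{l+1}a)$, so that $\R^n=X_0\oplus\dots\oplus X_{L-1}$. We perform one experiment for each generator of each nonzero $X_l$. Fix such a generator $v\in X_l$.

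\emph{The experiment.} We use Perron's method \cite[Chapter 13]{Coddington}. Choose $\beta<2^{l+1}a$ larger than all rates of $A$ on $X_l$, and put $\alpha=\beta/2<2^la$. Let $\mathcal C_\beta$ be the Banach space of continuous functions on $[0,\infty)$, scalar or vector valued, with finite norm $\sup_te^{\beta t}\|h(t)\|$. Define $\mathcal C_\alpha$ likewise. Then $\mathcal C_\beta\subset\mathcal C_\alpha$ and $e^{At}v\in\mathcal C_\alpha$. The product of $j\ge2$ functions is a multilinear map from $\mathcal C_\alpha$ to $\mathcal C_\beta$ of norm at most one. Hence $x\mapsto H\circ x$ is analytic from a neighborhood of zero in $\mathcal C_\alpha$ to $\mathcal C_\beta$, with zero derivative at zero.

No rate of $A$ equals $\beta$. Let $\Pi_>$ and $\Pi_<$ be the spectral projections for the rates above and below $\beta$. The operator
\begin{align*}
(\mathcal Gh)(t)={}&\int_0^te^{A(t-s)}\Pi_>h(s)\,ds\\
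&-\int_t^\infty e^{A(t-s)}\Pi_<h(s)\,ds
\end{align*}
is bounded on $\mathcal C_\beta$, and $\frac{d}{dt}\mathcal Gh=A\mathcal Gh+h$. Consider the equation
\[
h=\mathcal GH(\varepsilon e^{At}v+h),\qquad h\in\mathcal C_\beta .
\]
Its right-hand side is analytic in $(\varepsilon,h)$ and vanishes at $(0,0)$ together with its derivative. The analytic implicit function theorem \cite[\S15]{Deimling} gives a solution $h_\varepsilon$ that is analytic in $\varepsilon$, with $h_0=0$. The experiment is the closed-loop solution
\[
x_\varepsilon(t)=\varepsilon e^{At}v+h_\varepsilon(t).
\]
It is $O(\varepsilon)$ uniformly in $t$. As $R(x,Kx)=O(\|x\|^2)$, property (i) follows.

\emph{The samples.} Let $\mathcal E$ be the span of the entries of $e^{At}v$, with the supremum norm. Its elements are exponential polynomials with rates below $\beta$, so $\mathcal E\cap\mathcal C_\beta=\{0\}$. Give $\mathcal B=\mathcal E\oplus\mathcal C_\beta$ the sum of the two norms. For each $p\in\mathcal P_d$, the function $p\circ x_\varepsilon$ belongs to $\mathcal B$ and depends analytically on $\varepsilon$, and its component in $\mathcal E$ is $\varepsilon\nabla p(0)^\top e^{At}v$. Apply Lemma \ref{lem:analytic} to the monomials of $\mathcal P_d$ evaluated along $x_\varepsilon$. We obtain sampling times $t_j$ and a constant $C_v$, independent of $\varepsilon$ and $p$, such that
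\[
\varepsilon\sup_{t\ge0}|\nabla p(0)^\top e^{At}v|\le C_v\max_j|p(x_\varepsilon(t_j))|
\]
for all small $\varepsilon>0$.

The orbits of all the generators span $\R^n$, so $z\mapsto\max_v\sup_t|z^\top e^{At}v|$ is a norm. Thus the samples of all experiments satisfy \eqref{markov} with $\Gamma=O(1/\varepsilon)$, and Lemma \ref{lem:suff} gives (ii). Finally, $C\varepsilon^2\le c\varepsilon$ for small $\varepsilon$, so $\gamma=c\varepsilon$ satisfies Assumption \ref{ass}.
\end{proof}

\begin{remark}[\emph{Choosing and checking the experiments}]
The gain and the initial states in Theorem \ref{thm:upper} depend on the system, and we do not give a procedure that finds them without a model. The resulting certificate can be checked from the data alone. Let $Z_0$ have as columns the monomials of $\mathcal P_d$ at the states $x_k$, linear ones first. By \eqref{markov} and duality, there is a matrix $G$ with $Z_0G=[I~~0]^\top$ and $\|G\|=O(1/\varepsilon)$. Every consistent closed-loop Jacobian lies within $\gamma\sqrt T\|G\|$ of $[\dot x_1~\cdots~\dot x_T]G$. \qedblck
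\end{remark}

\section{Necessary numbers of experiments}\label{sec:lower}

Consider first the linear system
\begin{align}\label{core}
\dot y_l=-2^lay_l,\qquad y_l\in\R^\mu,\quad l=0,\dots,L-1 .
\end{align}
Every $P\in\mathcal R_l$ satisfies $P(y(t))=e^{-2^lat}P(y(0))$. By Lemma \ref{lem:core}, a polynomial of degree at most $2^{L-1}$ is hidden from any set of fewer than $\mu L$ solutions. Hence Theorem \ref{thm:upper} is sharp when $r\ge2^{L-1}$. We now show that it is sharp for every $r\ge2$.

\subsection{Quadratic systems}

High-degree monomials can be written as quadratic ones by adding states, as in \cite{Kerner}. That identity holds only if the added states are initialized correctly, and here the experimenter chooses all initial states. To deal with this, we take many copies of \eqref{core} and arrange that the errors due to the initialization lie in one space of functions common to all copies. The errors can then be cancelled against each other.

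\begin{lemma}\label{lem:transfer}
Let the solutions of $\dot\xi=F(\xi)$ exist on $[0,\infty)$, and let $\xi$ contain $N$ disjoint blocks $y^1,\dots,y^N$, where $y^i$ obeys \eqref{core} with $a=a_i$. Let $\mathcal F$ be a space of functions on $[0,\infty)$ of dimension $D$. Suppose that for all $i\le N$, $l<L$ and $P\in\mathcal N_l$ there is a quadratic form $q$ such that
\begin{align}\label{transfer}
q(\xi(\cdot))-P(y^i(\cdot))\in\mathcal F
\end{align}
along every solution. If $E<\mu L$ and $DE<N$, then any $E$ solutions have a hidden polynomial in $\mathcal P_2$.
\end{lemma}

\begin{proof}
Apply Lemma \ref{lem:core} to the $E$ initial values of $y^i$. It gives an index $l$, a linear form $\lambda_i\ne0$ in $y^i_l$ and $P_i\in\mathcal N_l$ such that $\lambda_i(y^i)+P_i(y^i)$ vanishes at these initial values, and hence along the $E$ solutions. Let $q_i$ be the form associated with $P_i$ by \eqref{transfer}, and put $p_i=\lambda_i+q_i\in\mathcal P_2$. The restrictions of $p_i$ to the $E$ solutions form an element of $\mathcal F^E$. Since $\dim\mathcal F^E<N$, a nontrivial combination $p=\sum_ic_ip_i$ vanishes along all $E$ solutions. Its linear part $\sum_ic_i\lambda_i$ is nonzero, because the $\lambda_i$ involve disjoint sets of variables.
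\end{proof}

\begin{theorem}\label{thm:lower}
For all $\mu,L\ge1$ there is a polynomial vector field $F$ of degree at most two such that:
\begin{enumerate}
\item[(i)] the origin of $\dot\xi=F(\xi)$ is globally asymptotically stable, $DF(0)$ is diagonal, and \eqref{split} belongs to $\Sigma(\mu,L)$;
\item[(ii)] any set of fewer than $\mu L$ solutions has a hidden polynomial in $\mathcal P_2$.
\end{enumerate}
Consequently, for all $r\ge2$ and $r_g\ge0$, and any number of inputs,
\[
\max_{\Sigma(\mu,L)}E^*=\mu L .
\]
\end{theorem}

\begin{proof}
\emph{Construction.} Let $\mathcal M$ be the finite set of monomials in $y$ of degree at least three and weight at most $2^{L-1}$. For each $M\in\mathcal M$ fix a factorization $M=\eta_1\cdots\eta_\nu$ into entries of $y$. Let $\Omega_{M,j}$ be the weight of $\eta_{j+1}\cdots\eta_\nu$, so that $\Omega_{M,0}$ is the weight of $M$. Consider the pairs $(M,j)$ with $2\le j\le\nu-1$, and let $D$ be their number. Assign distinct numbers $b_{M,j}\in(1,2)$ to these pairs, and put
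\[
B_{M,j}=b_{M,j}+\Omega_{M,j}.
\]

Let $N=D\mu L+1$ and $a_i=1+i\theta$ for $i=1,\dots,N$, with $\theta>0$ small. The state $\xi$ consists of blocks $y^1,\dots,y^N$ as in Lemma \ref{lem:transfer} and of one scalar $w^i_{M,j}$ for each $i$ and each pair $(M,j)$. For fixed $i$ and $M$ we drop these two indices from $w$, $B$ and $\Omega$, read $\eta_j$ as an entry of $y^i$, and set $w_1=\eta_1$. The added states obey
\begin{align}\label{chain}
\dot w_j=-(B_j-a_i\Omega_j)w_j+(B_j-a_i\Omega_0)\,\eta_jw_{j-1}
\end{align}
for $j=2,\dots,\nu-1$. This defines $F$, and its degree is at most two.

\emph{Property (i).} The Jacobian is diagonal. Its rates are $2^la_i$, each repeated $\mu$ times, and
\[
B_{M,j}-a_i\Omega_{M,j}=b_{M,j}-i\theta\,\Omega_{M,j},
\]
where $\Omega_{M,j}\ge1$. For small $\theta$, the numbers in these two lists are all different and lie in $[1,2^L)$. Thus \eqref{split} belongs to $\Sigma(\mu,L)$, and the origin of $\dot\xi=F(\xi)$ is locally asymptotically stable. By induction on $j$, each $w_j$ solves a stable scalar linear equation with an exponentially decaying input. Hence every solution exists on $[0,\infty)$ and tends to zero.

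\emph{Property (ii).} Let $\mathcal F$ be the kernel of the differential operator
\[
\prod_{(M,j)}\Big(\frac{d}{dt}+B_{M,j}\Big).
\]
It has dimension $D$ and does not depend on $i$. Fix $i$ and $M$, and define $z_j=w_j\eta_{j+1}\cdots\eta_\nu$ for $1\le j\le\nu-1$. Then $z_1=M(y^i)$, while $z_{\nu-1}=w_{\nu-1}\eta_\nu$ is a quadratic form in $\xi$. From \eqref{core} and \eqref{chain},
\[
\dot z_1=-a_i\Omega_0z_1,\qquad
\dot z_j=-B_jz_j+(B_j-a_i\Omega_0)z_{j-1}
\]
for $j\ge2$. The differences $e_j=z_j-z_1$ therefore satisfy $e_1=0$ and
\[
\Big(\frac{d}{dt}+B_j\Big)e_j=(B_j-a_i\Omega_0)e_{j-1}.
\]
It follows that $e_{\nu-1}\in\mathcal F$ along every solution. This is \eqref{transfer} for the monomial $M$. Each $P\in\mathcal N_l$ with $l<L$ is a quadratic form plus a combination of monomials in $\mathcal M$, so \eqref{transfer} holds for $P$ by linearity. Lemma \ref{lem:transfer} now gives (ii).

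The last assertion follows from (i), (ii), Lemma \ref{lem:hidden} and Theorem \ref{thm:upper}.
\end{proof}

\begin{remark}[\emph{Consequences for the high-order design}]
With fewer than $\mu L$ experiments on the system of Theorem \ref{thm:lower}, the set $\mathcal I$ contains a whole line, so the ellipsoid of \cite{Guo} does not exist. It also contains an unstabilizable system, so no other method can succeed. Both the true and the unstabilizable system have zero remainder. The bounds of \cite[Assumption 3]{Guo} on $|\partial^\alpha f_i(x)-\partial^\alpha f_i(0)|$, $|\alpha|=r$, do not separate them either, since adding a polynomial of degree at most $r$ leaves these quantities unchanged. Proposition \ref{prop:first} escapes the lower bound because a bound on the first-order remainder restricts the quadratic terms, whereas a bound on a high-order remainder does not. \qedblck
\end{remark}

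\subsection{Dependence on the dimension}

The dimension of the system in Theorem \ref{thm:lower} grows rapidly with $L$. It can be made polynomial if $F$ is allowed a higher degree.

\begin{proposition}\label{prop:dim}
For every $J\ge1$ there is a globally asymptotically stable polynomial system $\dot\xi=F(\xi)$ with $2J^4$ states, whose Jacobian at the origin has distinct negative eigenvalues, such that \eqref{split} has $E^*\ge J$ for all $r\ge2$.
\end{proposition}

\begin{proof}
Use \eqref{spaces} with $\mu=1$ and $L=J$. Unrolling the recursion shows that $\mathcal N_l$ is spanned by the products $y_jQ_{jl\sigma}$ with $0\le j<l$ and $\sigma\in\{1,2\}$, where
\[
Q_{jl1}=s_js_{j+1}\cdots s_{l-1},\qquad Q_{jl2}=y_js_{j+1}\cdots s_{l-1}.
\]
All their monomials have weight $2^l-2^j$. Take $N=2J^2$ blocks $y^i$ with distinct $a_i\in[1,2)$, and put $B_{l\sigma}=(2l+\sigma)2^J$. For each $i$, each $\sigma$ and each $0\le j<l<J$, add a state
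\[
\dot w=-bw+\big(b-a_i(2^l-2^j)\big)Q_{jl\sigma}(y^i),
\]
where $b=B_{l\sigma}-2^ja_i$. The number of states is $N(J+J(J-1))=2J^4$. The Jacobian is triangular. Its rates are positive and distinct, because the numbers $2^ja_i$ are distinct and lie in $[1,2^J)$, and the $B_{l\sigma}$ are distinct multiples of $2^J$ not smaller than $3\cdot2^J$. Global asymptotic stability follows as before.

The difference $w-Q_{jl\sigma}(y^i)$ is a multiple of $e^{-bt}$. Hence $y^i_jw-y^i_jQ_{jl\sigma}(y^i)$ is a multiple of $e^{-B_{l\sigma}t}$, and \eqref{transfer} holds with $D=2(J-1)$. For $E<J$ we have $DE<N$, so Lemmas \ref{lem:transfer} and \ref{lem:hidden} apply.
\end{proof}

\subsection{Linear systems}

The nonlinear terms in Theorem \ref{thm:lower} cannot be dropped when $r$ is small. Suppose that the true system is linear, although the designer does not know this. The upper bound below is the classical separation of orders by repeating an experiment at several amplitudes \cite{Boyd}. The first step of the lower bound adapts the argument that bounds the embedding dimension of a curve singularity by its multiplicity \cite{Abhyankar}.

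\begin{theorem}\label{thm:linear}
Let $r_g<r$. The maximum of $E^*$ over the linear systems in $\Sigma(\mu,L)$ lies between $\frac18\mu\min\{r,L\}$ and $\mu\min\{r,L\}$.
\end{theorem}

\begin{proof}
\emph{Upper bound.} By Theorem \ref{thm:upper}, it remains to show $E^*\le\mu r$. With $K$ and $A$ as in Section \ref{sec:upper}, start experiments at $v,2v,\dots,rv$ for each generator $v$ of $\R^n$. They provide the samples $z,2z,\dots,rz$ for each $z$ in a basis made of vectors $e^{At}v$. Here $d=r$, and for $p\in\mathcal P_r$ interpolation along the line through $z$ expresses $\nabla p(0)^\top z$ linearly in these values. So \eqref{markov} holds for some $\Gamma$. The remainder is zero, and Lemma \ref{lem:suff} applies with small $\gamma$.

\emph{Lower bound.} Take \eqref{split} with
\begin{align}\label{ladder}
\dot\xi_j=-j\xi_j,\qquad \xi_j\in\R^\mu,\quad j=1,\dots,2^L-1,
\end{align}
and give the entries of $\xi_j$ the weight $j$. Along a solution, a monomial of weight $j$ is a multiple of $s^j$, where $s=e^{-t}$. Consider $E$ nonzero solutions from which no element of $\mathcal P_r$ is hidden. Put $\rho=\lceil r/2\rceil$. By Lemma \ref{lem:hidden}, it suffices to show that $E\le\mu\rho/4$ implies $E\ge\mu L/4$.

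Let $o_e$ be the least $j$ with $\xi_j(0)\ne0$ in solution $e$. Fix an integer $b$ with $1\le b<2^L$, and put
\[
O(b)=\sum_{e:\,o_e\le b}o_e .
\]
We work with polynomials in $\xi_1,\dots,\xi_b$ without constant term. They vanish along the solutions with $o_e>b$. Call a solution slow if $o_e\le b/\rho$, and fast if $b/\rho<o_e\le b$.

First, let $\mathcal A$ be the space of restrictions of these polynomials to the fast solutions, taken modulo $s^{b+1}$. Choose a linear form $\tau$ whose restriction to each fast solution $e$ has order exactly $o_e$ at $s=0$. A generic form has this property. Multiplication by $\tau$ maps $\mathcal A$ to itself, and its kernel has dimension at most $O(b)$. Hence $\tau\mathcal A$ has codimension at most $O(b)$ in $\mathcal A$. The linear forms whose restrictions lie in $\tau\mathcal A$ thus make up a space of dimension at least $\mu b-O(b)$.

For each $\lambda$ in a basis of this space, choose $q$ without constant term such that $\lambda-\tau q$ vanishes modulo $s^{b+1}$ along the fast solutions. After the monomials of weight above $b$ are deleted, it vanishes along them exactly. The remaining monomials of degree above $\rho$ have a factor of weight below $b/\rho$, so they vanish along the fast solutions and can be deleted too. The resulting polynomials span a space $\mathcal S\subset\mathcal P_\rho$ with $\dim\mathcal S\ge\mu b-O(b)$. Its nonzero elements have nonzero linear parts, involve only weights up to $b$, and vanish along all solutions that are not slow.

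Second, choose a linear form $\sigma$ in the variables of weight at most $b/\rho$ that does not vanish identically along any slow solution. Map $(p_0,\dots,p_{\rho-1})\in\mathcal S^\rho$ to the restrictions of $\sum_j\sigma^jp_j$ to the slow solutions. This map is injective. Indeed, for a nonzero element of its kernel, let $p_i$ be the first nonzero entry. Then $\sum_{j\ge i}\sigma^{j-i}p_j$ vanishes along all solutions, has the linear part of $p_i$, and has degree at most $2\rho-1\le r$, so it would be hidden. The restrictions are polynomials in $s$ of degree less than $2b$. Therefore
\[
\rho\,(\mu b-O(b))\le2bE\le\rho\mu b/2,
\]
which gives $O(b)\ge\mu b/2$.

Finally, $\sum_{b\ge o}\frac{1}{b(b+1)}=\frac1o$ for every integer $o\ge1$, and so
\[
E\ge\sum_{b=1}^{2^L-1}\frac{O(b)}{b(b+1)}\ge\frac\mu2\sum_{b=1}^{2^L-1}\frac1{b+1}\ge\frac{\mu L}{4}.\qedhere
\]
\end{proof}

\section{Numerical examples}\label{sec:example}

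Both examples have $m=0$ and are computed in closed form.

\subsection{Two modes at and near resonance}

Let $r=2$, $0\le\delta\le1$, and
\[
\dot x_1=-x_1,\qquad \dot x_2=-(2+\delta)x_2 .
\]
Consider one experiment. If $x_1(0)=0$, then $x_1$ is hidden. Otherwise, put $p(x)=x_2-x_2(0)x_1^2/x_1(0)^2$. Along the solution,
\[
|p(x(t))|\le|x_2(0)|\,\delta te^{-2t}\le\frac{\delta|x_2(0)|}{2e}.
\]
Adding $4p(x)$ to the second equation gives a model with the eigenvalue $2-\delta>0$, which is consistent whenever $\gamma\ge\delta|x_2(0)|$. The tolerable $\gamma$, relative to the amplitude, thus tends to zero as the resonance $\delta=0$ is approached.

Now start two experiments at $(\varepsilon,0)$ and $(0,\varepsilon)$. Sample each at its initial state $z$ and when it reaches $z/2$. For $p\in\mathcal P_2$ one has $\nabla p(0)^\top z=4p(z/2)-p(z)$. Hence each column of a consistent Jacobian is within $10\gamma/\varepsilon$ of the true one. As $10\sqrt2<15$, the data are informative for $\gamma\le\varepsilon/15$, uniformly in $\delta$.

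\subsection{Fifteen modes}

Take \eqref{ladder} with $\mu=1$ and $L=4$, and let $r=5$, the order used in the simulations of \cite{Guo}. Table \ref{tab} compares four ways of collecting data.

The vector $Z(x)$ has $\binom{20}{5}-1=15503$ entries. Along one solution they span at most the $75$ functions $e^{-t},\dots,e^{-75t}$. Full row rank thus needs at least $207$ experiments.

Next, draw the initial states independently from a density. A polynomial vanishes along the solutions exactly when each of its components of fixed weight vanishes at the initial states. Almost surely, every set of monomials has an evaluation matrix of maximal rank. So no polynomial is hidden if and only if $E$ is at least the number of monomials of weight $j$ in $\mathcal P_5$, for every $j\le15$. The largest of these numbers is $84$, the number of partitions of $15$ into at most five parts. When no polynomial is hidden, finitely many samples give \eqref{markov}, since $\mathcal P_5$ has finite dimension. By Lemmas \ref{lem:suff} and \ref{lem:hidden}, the threshold is $84$.

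The design in Theorem \ref{thm:linear} uses five multiples of $(1,\dots,1)$. The design in Theorem \ref{thm:upper} uses four initial states, supported on the modes $\{1\}$, $\{2,3\}$, $\{4,\dots,7\}$ and $\{8,\dots,15\}$. These four work for every $r$. They are optimal for $r\ge8$, because the modes $1,2,4,8$ form a copy of \eqref{core}.

\begin{table}[h]
\centering
\begin{tabular}{l c}
\toprule
Way of collecting data & Experiments\\
\midrule
Full row rank, as in \cite{Guo} & at least $207$\\
Random initial states & $84$\\
Scaled repetitions (Theorem \ref{thm:linear}) & $5$\\
One per octave (Theorem \ref{thm:upper}) & $4$\\
\bottomrule
\end{tabular}
\caption{Experiments used to certify stability of the system with rates $1,\dots,15$, for $r=5$ and sufficiently small $\gamma$.}\label{tab}
\end{table}

\section{Conclusion}\label{sec:conclusion}

For analytic input-affine systems in $\Sigma(\mu,L)$, with no prior bound on the Taylor coefficients, the worst-case number of tailored experiments is $\mu$ for the first-order approximation and $\mu L$ for every order $r\ge2$. A high-order model can thus cost a factor logarithmic in the ratio of the fastest to the slowest uncontrollable rate, and longer experiments cannot make up for it. Two questions remain open. One is the growth with the dimension for $r=2$ and simple spectra, which lies between the orders $n^{1/4}$ and $n$. The other is how closely a designer who must choose the experiments from earlier data can approach $\mu L$.

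\appendix

\section{Proofs of Lemmas \ref{lem:suff} and \ref{lem:hidden}}\label{app:tests}

For Lemma \ref{lem:suff}, consider a consistent system with coefficients $\widehat S$, and put $\Delta(x)=(\widehat S-S)\ell(x,Kx)$. The entries of $\Delta$ belong to $\mathcal P_d$. Both $S$ and $\widehat S$ lie in $\mathcal I$, so $\|\Delta(x_k)\|\le2\gamma$ for all $k$. By \eqref{markov},
\[
\|D\Delta(0)\|\le2\sqrt n\,\Gamma\gamma\le2\sqrt n\,c_0 .
\]
The closed-loop Jacobian of the consistent system is $A_K+D\Delta(0)$. It is Hurwitz if $c_0$ is small enough, since the Hurwitz matrices form an open set.

For Lemma \ref{lem:hidden}, let $c=\kappa\nabla p(0)$, with $\kappa$ so large that
\[
\operatorname{tr}DF(0)+\kappa\|\nabla p(0)\|^2>0 .
\]
Then the Jacobian of $F+cp$ has an eigenvalue with positive real part, and the origin of $\dot\xi=F(\xi)+cp(\xi)$ is unstable. Neither $u$ nor $\zeta$ enters this equation, so no controller stabilizes the modified system. It generates the $E$ trajectories because $p$ vanishes along them. Its remainder is unchanged because $p\in\mathcal P_r$. It is therefore consistent with every dataset from these experiments, for every $\gamma$ satisfying Assumption \ref{ass}. \qed

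\section{Proof of Lemma \ref{lem:analytic}}\label{app:analytic}

We process $\psi_1,\dots,\psi_J$ in order. At each stage we have analytic maps $\varphi_1,\dots,\varphi_q$ and times $t_1,\dots,t_q$ with two properties. For small $\varepsilon\ne0$, the $\varphi_i(\varepsilon)$ span the same space as the maps processed so far. Moreover, the matrix $\Phi(\varepsilon)=[\varphi_i(\varepsilon)(t_j)]$ is invertible at $\varepsilon=0$. Initially $q=0$.

Let $\psi$ be the next map. As $\Phi(\varepsilon)^{-1}$ is analytic near zero, we can subtract from $\psi$ a combination of the $\varphi_i$ with analytic coefficients so that the result vanishes at $t_1,\dots,t_q$ for all small $\varepsilon$. If the result is identically zero, nothing is added. Otherwise, it equals $\varepsilon^\nu\varphi_{q+1}(\varepsilon)$ for some $\nu\ge0$ and an analytic $\varphi_{q+1}$ with $\varphi_{q+1}(0)\ne0$. Choose $t_{q+1}$ with $\varphi_{q+1}(0)(t_{q+1})\ne0$. The enlarged matrix $\Phi(0)$ is block triangular and invertible, so both properties persist.

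At the end, $\Phi(\varepsilon)^{-1}$ and the norms $\|\varphi_i(\varepsilon)\|_{\mathcal B}$ are bounded for small $\varepsilon$. Thus the coefficients of $\psi=\sum_ic_i\varphi_i(\varepsilon)$, and hence its norm, are at most a fixed multiple of $\max_j|\psi(t_j)|$. \qed

\section{Proof of Lemma \ref{lem:core}}\label{app:core}

Let $Y$ be the given set. For a space $\mathcal V$ of polynomials and $Y'\subseteq Y$, let $\rk_{Y'}\mathcal V$ be the dimension of the space of restrictions of $\mathcal V$ to $Y'$. We first show that
\begin{align}\label{growth}
\rk_Y\mathcal N_{l+1}\ge\rk_Y\mathcal R_l .
\end{align}

Let $Y_0$ be the subset of $Y$ where $s_l=0$, and let $Y_1=Y\setminus Y_0$. On $Y_0$ we have $y_0=\dots=y_{l-1}=0$, so $\mathcal R_l$ restricts there to the linear forms in $y_l$. Choose a linear form in $y_l$ that is nonzero at each point of $Y_0$ with $y_l\ne0$. Multiplication by it maps the restricted linear forms injectively into the restricted quadratic forms. Hence $\rk_{Y_0}\mathcal N_{l+1}\ge\rk_{Y_0}\mathcal R_l$.

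The subspace $s_l\mathcal R_l$ of $\mathcal N_{l+1}$ vanishes on $Y_0$, and $\rk_Y(s_l\mathcal R_l)=\rk_{Y_1}\mathcal R_l$. The rank--nullity theorem for the restriction from $Y$ to $Y_0$ gives
\[
\rk_Y\mathcal N_{l+1}\ge\rk_{Y_1}\mathcal R_l+\rk_{Y_0}\mathcal R_l\ge\rk_Y\mathcal R_l ,
\]
which is \eqref{growth}.

Suppose now that the conclusion of the lemma fails. Then no nonzero linear form in $y_l$ agrees on $Y$ with an element of $\mathcal N_l$, so $\rk_Y\mathcal R_l=\rk_Y\mathcal N_l+\mu$ for every $l<L$. Together with \eqref{growth}, this yields $\rk_Y\mathcal R_{L-1}\ge\mu L$. That is impossible, because $Y$ has fewer than $\mu L$ points. \qed

\end{document}
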